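# A direct proof of local quadratic convergence for a general-purpose Inexact Restoration method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Bueno, and Martínez proved that their local Inexact Restoration algorithm converges quadratically when it is started near a KKT point at which the active gradients are linearly independent and the Hessian of the Lagrangian is positive definite on the null-space of the equality constraints. Strict complementarity is not assumed, and it is understood that the Hessian is regularized only when necessary. Their proof goes through a family of nonlinear systems indexed by the degenerate bounds and an extension of the theory of Brown-Brent methods. We give a short, self-contained proof under the same hypotheses. The new iterate is compared with one explicit feasible point of the quadratic subproblem, and the primal and dual errors are then read from a single identity. No convergence theorem for Newton-type methods and no sensitivity theorem is used.

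**Key words:** Nonlinear programming, Inexact Restoration, local convergence, quadratic convergence.

## 1 Introduction

An iteration of an Inexact Restoration (IR) method [9] first moves towards the feasible set and then reduces a model of the problem along the linearized constraints. Birgin and Martínez [2] obtained fast local convergence under the hypothesis that both phases can be completed with prescribed accuracy. Later, Birgin, Bueno, and Martínez [1] specified the two phases as quadratic programs and gave conditions, involving only the solution, under which the resulting algorithm is well defined and quadratically convergent. That result, Theorem 2.1 of [1], is the subject of this paper. (The global convergence results of [1] are derived from [4] and will not be discussed.)

The proof in [1] takes seven lemmas. If $p$ bounds are active with null multipliers, $2^p$ smooth systems are associated with the solution, and their Jacobians are shown to be nonsingular. A compactness argument gives continuity of the solutions and multipliers of the subproblems. Each iteration is then identified with a generalized Brown-Brent iteration for one of the systems. Finally, the rate comes from an extension of the theory of [8] to several systems, whose details are left to the reader.

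A different approach to the local analysis of IR, due to Izmailov, Kurennoy, and Solodov [7], regards its iterations as perturbed Sequential Quadratic Programming (SQP) iterations. Without strict complementarity, the standard SQP theory rests on the Lipschitzian stability of KKT systems, as in Robinson [11] and Bonnans [3]. The recent elementary treatment of SQP by Nurkanović [10] avoids generalized equations, but it applies a sensitivity theorem for parametric nonlinear programs twice. These theories allow second-order conditions weaker than the one in [1].

Under the hypotheses of [1], all these tools can be dispensed with. Restoration leaves an infeasibility of second order. Hence a second-order change in the positive components of the solution $x^*$ produces a point $w$ that is feasible for the tangent subproblem and still complementary to the optimal bound multipliers. We write the optimality conditions of the subproblem relative to $w$. One multiplication of this identity bounds the primal error, and another bounds the dual error. We never need to know which bounds are active at the iterates.

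The ingredients have precedents. Comparing the solution of an approximate problem with a feasible approximation of the exact solution is the idea of Falk's estimate for variational inequalities [6], and related arguments appear in Daniel's work on perturbed definite quadratic programs [5]. Our treatment of the restoration step repeats the argument of [1, Lemma 2.3]. The contribution here is the proof of Lemma 2.3 below, which replaces Lemmas 2.2 and 2.4–2.7 of [1] together with the Brown-Brent theory. Besides linear algebra and Taylor's formula, we use two textbook facts: a convex quadratic that is bounded below on a nonempty polyhedron attains its minimum there, and minimizers of smooth functions subject to linear constraints admit Lagrange multipliers.

As in [1, Section 2], the problem is

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $\Omega=\{x\in\mathbb R^n\mid x\ge0\}$. The functions $f,h_1,\dots,h_m$ have Lipschitz-continuous Hessians on $\Omega$. The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Th(x)$.

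Section 2 recalls the local algorithm and proves the theorem. Section 3 derives the unit-step property of the semilocal algorithm of [1] from the same estimates. Section 4 contains the conclusions.

**Notation.** Norms are Euclidean. We write $\nabla h(x)=h'(x)^T$, and derivatives of $L$ are taken with respect to $x$. For a vector $y$, we set $Y=\operatorname{diag}(y)$.

## 2 The local algorithm

The following is Algorithm 2.1 of [1].

**Algorithm 2.1.** The data are $x^0\in\Omega$ and a large parameter $\rho>0$. Set $k\leftarrow0$.

**Step 1.** *Restoration Phase.* Let $s^k$ solve

$$\text{Minimize } \|s\|^2 \text{ subject to } h'(x^k)s=-h(x^k),\ x^k+s\in\Omega. \tag{2}$$

If (2) is infeasible, let $s^k$ minimize $\|s\|^2/\rho+\|h'(x^k)s+h(x^k)\|^2$ subject to $x^k+s\in\Omega$ instead. Set $y^k=x^k+s^k$.

**Step 2.** *Initial Multipliers.* If $k=0$, let $(\lambda^0,\hat\mu)$ be the minimizer of smallest norm of

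$$\varphi(\lambda,\mu)=\|\nabla L(y^0,\lambda)-\mu\|^2+\|Y_0\mu\|^2. \tag{3}$$

**Step 3.** *Optimization Phase.*

**Step 3.1.** Choose $\sigma_k\ge0$ so that $\nabla^2L(x^k,\lambda^k)+\sigma_kI$ is positive definite on the null-space of $h'(y^k)$, with $\sigma_k=0$ if this value is admissible.

**Step 3.2.** With $H_k=\nabla^2L(y^k,\lambda^k)+\sigma_kI$, let $d^k$ solve

$$\text{Minimize } \tfrac12d^TH_kd+\nabla f(y^k)^Td \text{ subject to } h'(y^k)d=0,\ y^k+d\in\Omega, \tag{4}$$

and let $(\lambda^{k+1},\mu^{k+1})\in\mathbb R^m\times\mathbb R^n_+$ be associated multipliers.

**Step 3.3.** Set $x^{k+1}=y^k+d^k$. Stop if $s^k=d^k=0$. Otherwise, increase $k$ by one and return to Step 1.

**Remarks.**

1. The preference for $\sigma_k=0$ is not printed in Step 3.1 of [1], but it is used there in Lemma 2.4, in the proof of Theorem 3.1, and in the implementation. The theorem is false if $\sigma_k$ is unrestricted. For $f(x)=\frac12(x_1-1)^2$, $h(x)=x_2-1$, and $\sigma_k\equiv1$, one gets $x_1^{k+1}-1=\frac12(x_1^k-1)$.

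2. Two steps of [1] admit two readings. The test of Step 3.1 may use the Hessian at $x^k$ or at $y^k$, and (3) may be minimized with or without the constraint $\mu\ge0$. The proofs below cover all these cases.

### 2.1 Local Convergence

The hypotheses are those of [1], and they are in force from now on.

**Assumption KKT.** *The vectors $x^*\ge0$, $\lambda^*$, and $\mu^*\ge0$ satisfy $h(x^*)=0$, $\nabla L(x^*,\lambda^*)=\mu^*$, and $(\mu^*)^Tx^*=0$.*

**Assumption LICQ.** *The columns of $\nabla h(x^*)$, together with the gradients of the bounds that are active at $x^*$, are linearly independent.*

**Assumption S2.** *For some $c>0$, the matrix $H_*=\nabla^2L(x^*,\lambda^*)$ satisfies $d^TH_*d\ge c\|d\|^2$ whenever $h'(x^*)d=0$.*

We study one iteration, starting from $(x,\lambda)\in\Omega\times\mathbb R^m$. We drop the index $k$, write $+$ in place of $k+1$, and set

$$\delta=\|x-x^*\|,\qquad \eta=\|(x-x^*,\lambda-\lambda^*)\|\ge\delta.$$

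The notation $a=O(b)$ means that $\|a\|\le Cb$. The constant $C$, and the thresholds implicit in "small" and "near", depend only on $f$, $h$, and $(x^*,\lambda^*)$.

The columns of $h'(x^*)$ with $x_i^*>0$ span $\mathbb R^m$. Indeed, if $v$ is orthogonal to all of them, then $\nabla h(x^*)v$ is a combination of gradients of active bounds, and LICQ gives $v=0$. So we may order the variables in such a way that $x_1^*,\dots,x_m^*>0$ and the matrix $B(z)$ formed by the first $m$ columns of $h'(z)$ is nonsingular at $z=x^*$. For $z\in\Omega$ near $x^*$, define

$$R(z)=\begin{pmatrix}B(z)^{-1}\\0\end{pmatrix}\in\mathbb R^{n\times m}.$$

Since $\mu_1^*=\dots=\mu_m^*=0$, we have

$$h'(z)R(z)=I,\qquad R(z)=O(1),\qquad R(z)^T\mu^*=0. \tag{5}$$

Adding a small vector $R(z)v$ to a point of $\Omega$ near $x^*$ changes only its first $m$ components, which are bounded away from zero. Hence the result stays in $\Omega$.

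**Lemma 2.1.** *If $\delta$ is small, then (2) is feasible, its solution $s$ is unique, and $y=x+s$ satisfies*

$$y-x^*=O(\delta),\qquad h(y)=O(\|h(x)\|^2)=O(\delta^2). \tag{6}$$

*Proof.* Since $h(x)=O(\delta)$, the vector $-R(x)h(x)$ is feasible for (2). The feasible set is closed and convex, so it has a unique element $s$ of smallest norm, and $s=O(\|h(x)\|)=O(\delta)$. By Taylor's formula, $h(y)=h(x)+h'(x)s+O(\|s\|^2)=O(\|s\|^2)$. □

**Lemma 2.2.** *If $k=0$ and $\delta$ is small, then Step 2 gives $\lambda^0-\lambda^*=O(\delta)$.*

*Proof.* The minimizers of (3) form a nonempty closed convex set, so Step 2 is well defined. By (6), both $\nabla L(y,\lambda^*)-\mu^*$ and $Y\mu^*=\operatorname{diag}(y-x^*)\mu^*$ are $O(\delta)$. Thus $\varphi(\lambda^0,\hat\mu)\le\varphi(\lambda^*,\mu^*)=O(\delta^2)$, that is,

$$\nabla L(y,\lambda^0)-\hat\mu=O(\delta),\qquad Y\hat\mu=O(\delta).$$

The second estimate gives $\hat\mu_1,\dots,\hat\mu_m=O(\delta)$, so $R(y)^T\hat\mu=O(\delta)$. By (5),

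$$\lambda^0-\lambda^*=R(y)^T[\nabla L(y,\lambda^0)-\nabla L(y,\lambda^*)]=R(y)^T(\hat\mu-\mu^*)+O(\delta)=O(\delta).\qquad\square$$

**Lemma 2.3.** *There exist $\bar\eta,C>0$ such that, if $\eta\le\bar\eta$, then $\sigma=0$, problem (4) has a unique solution with unique multipliers, and*

$$\|(x^+-x^*,\lambda^+-\lambda^*)\|\le C\eta\delta. \tag{7}$$

*Proof.* *Solvability.* Let $M$ be either $\nabla^2L(x,\lambda)$ or $\nabla^2L(y,\lambda)$, so that $M-H_*=O(\eta)$. If $h'(y)v=0$, then $h'(x^*)v=O(\delta\|v\|)$. Hence $\bar v=v-R(x^*)h'(x^*)v$ satisfies $h'(x^*)\bar v=0$ and $\bar v-v=O(\delta\|v\|)$. By S2, for small $\eta$,

$$v^TMv=\bar v^TH_*\bar v+O(\eta\|v\|^2)\ge\tfrac c2\|v\|^2\quad\text{whenever } h'(y)v=0. \tag{8}$$

Therefore $\sigma=0$, and the objective function of (4) is strongly convex on its feasible set, which contains $d=0$. So (4) has a unique solution and admits multipliers. Any such multipliers satisfy

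$$\nabla L(y,\lambda^+)+H(x^+-y)=\mu^+\ge0,\qquad(\mu^+)^Tx^+=0. \tag{9}$$

*The comparison point.* Define

$$w=x^*+R(y)h'(y)(y-x^*).$$

By Taylor's formula and (6), $h'(y)(y-x^*)=h(y)-h(x^*)+O(\delta^2)=O(\delta^2)$. Together with (5), this gives

$$w-x^*=O(\delta^2),\qquad w\ge0,\qquad h'(y)(w-y)=0,\qquad(\mu^*)^Tw=0. \tag{10}$$

Set $u=x^+-w$, so that $h'(y)u=0$. The first equation in (9) can be written as

$$Hu+\nabla h(y)(\lambda^+-\lambda^*)+r=\mu^+-\mu^*, \tag{11}$$

where $r=\nabla L(y,\lambda^*)-\mu^*+H(w-y)$. Expanding $\nabla L(\cdot,\lambda^*)$ at $x^*$ and using (6) and (10), we get

$$r=H_*(y-x^*)+H(x^*-y)+O(\delta^2)=O(\eta\delta).$$

*The primal error.* Multiply (11) by $u^T$. By (9) and (10),

$$u^THu+u^Tr=(\mu^+-\mu^*)^T(x^+-w)=-(\mu^+)^Tw-(\mu^*)^Tx^+\le0. \tag{12}$$

Now (8) gives $\|u\|\le2\|r\|/c=O(\eta\delta)$. Hence $x^+-x^*=u+(w-x^*)=O(\eta\delta)$.

*The dual error.* For small $\eta$, the last estimate implies $x_1^+,\dots,x_m^+>0$, so $R(y)^T\mu^+=0$ by complementarity. Multiplying (11) by $R(y)^T$ and using (5), we obtain

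$$\lambda^+-\lambda^*=-R(y)^T(Hu+r)=O(\eta\delta).$$

This proves (7). It also determines $\lambda^+$ uniquely, and then (9) determines $\mu^+$. □

**Theorem 2.1.** *Under Assumptions KKT, LICQ, and S2, there exist $\varepsilon,C>0$ such that, for every $x^0\in\Omega$ with $\|x^0-x^*\|\le\varepsilon$, Algorithm 2.1 is well defined and each iteration satisfies*

$$\|(x^{k+1}-x^*,\lambda^{k+1}-\lambda^*)\|\le C\,\|x^k-x^*\|\,\|(x^k-x^*,\lambda^k-\lambda^*)\|.$$

*Either the algorithm stops with $x^k=x^*$ and $\lambda^{k+1}=\lambda^*$, or $\{(x^k,\lambda^k)\}$ converges Q-quadratically to $(x^*,\lambda^*)$.*

*Proof.* Take $\bar\eta$ and $C$ from Lemma 2.3. By Lemma 2.2, $\eta_0=O(\delta_0)$, so we can choose $\varepsilon$ to ensure $\eta_0\le\min\{\bar\eta,1/(2C)\}$. By Lemmas 2.1 and 2.3 and induction, each iteration is well defined and

$$\eta_{k+1}\le C\eta_k\delta_k\le\delta_k/2\le\eta_k/2.$$

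If the sequence is infinite, then $\eta_k\to0$ and $\eta_{k+1}\le C\eta_k^2$. If the algorithm stops at iteration $k$, then $\delta_k=\delta_{k+1}\le\eta_{k+1}\le\delta_k/2$, so $\delta_k=\eta_{k+1}=0$. □

**Remarks.**

1. The proof of (7) uses only that $H$ is symmetric and $H-H_*=O(\eta)$. Therefore Theorem 2.1 also holds for any choice $0\le\sigma_k\le\kappa\eta_k$ with $\kappa$ fixed. In that case $\varepsilon$ and $C$ also depend on $\kappa$.

2. The same proof applies to a general box $\Omega$, provided that (3) has one multiplier and one complementarity residual for each finite bound. The first $m$ variables are then chosen strictly between their bounds, and $\mu$ stands for the lower-bound multipliers minus the upper-bound multipliers. The last relation in (10) becomes $(\mu^*)^T(w-x^*)=0$. The right-hand side of (12) becomes $-(\mu^+)^T(w-x^+)-(\mu^*)^T(x^+-x^*)$, which is nonpositive because $w,x^+\in\Omega$.

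## 3 The semilocal algorithm

Algorithm 3.1 of [1] adds two line searches to the local method.

**Algorithm 3.1.** Follow Algorithm 2.1, but backtrack from the unit step along $s^k$ until $\|h(y^k)\|\le\|h(x^k)\|$, and along $d^k$ until $L(x^{k+1},\lambda^k)\le L(y^k,\lambda^k)$.

The next statement contains Theorem 3.1 of [1].

**Theorem 3.1.** *Under Assumptions KKT, LICQ, and S2, Algorithm 3.1 accepts both unit steps whenever $(x^k,\lambda^k)$ is sufficiently close to $(x^*,\lambda^*)$.*

*Proof.* By (6), $h(x+s)=O(\|h(x)\|^2)$, so the first unit step is accepted. Then Lemma 2.3 applies, and $d=O(\delta)$. Multiplying the first equation in (9), where $x^+=y+d$, by $d^T$ gives

$$\nabla f(y)^Td+d^THd=-(\mu^+)^Ty\le0.$$

Since $\nabla L(y,\lambda)^Td=\nabla f(y)^Td$, Taylor's formula and (8) yield

$$L(y+d,\lambda)-L(y,\lambda)\le-\tfrac12d^THd+O(\|d\|^3)\le-\tfrac c4\|d\|^2+O(\|d\|^3).$$

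The right-hand side is nonpositive for small $\eta$. □

## 4 Conclusions

The local convergence theorem of [1] follows from identity (11), multiplied once by $u^T$ and once by $R(y)^T$. Degenerate bounds need no separate treatment, because the sign in (12) is the same whichever bounds are active. The argument depends on Assumption S2, since $u$ is only known to lie in the null-space of $h'(y)$, and we make no claim under weaker second-order conditions. Thus the assumption that [1] adopted to make the subproblems convex also gives the rate of convergence directly.
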